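\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ep}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\tr}{tr}

\title{\bf LQR Tracking with One-Point Feedback: Sharp Rates\\ Inside a Sublevel Set and at the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine minimax rates for learning a discounted Linear Quadratic Regulator (LQR) tracking controller when each experiment reveals one number, the cost of a rollout from a hidden Gaussian initial state. The dynamics are noiseless. They lie in a known compact set of controllable plants with nonempty interior and a known common stabilizing gain. The target is nonzero and satisfies a nondegeneracy condition that holds for almost every plant.

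If queries must stay in a fixed sublevel set of the cost, an $\ep$-optimal policy takes $\Theta(\ep^{-n/4})$ queries in state dimension $n\le3$, $\Theta(1/(\ep\log(1/\ep)))$ queries for $n=4$, and $\Theta(1/\ep)$ queries for $n\ge5$. If any policy may be queried and the learner pays its expected cost, the optimal total payment is $\Theta(\ep^{-1/2})$ for every $n\ge2$. It is attained by $O(\log^2(1/\ep))$ queries that approach the stability boundary. With $n\ge5$ and at least two inputs, the minimax regret over $T$ rollouts is $\Theta(T^{1/3})$, against $\Theta(\sqrt T)$ inside a sublevel set. The success probability is $3/4$ throughout, and constants depend on the problem class, including its dimensions.
\end{abstract}

\section{Introduction}

Linear quadratic control is a standard setting in which to ask how fast a controller can be learned from its cost alone. Ren, Zhong and Li \cite{RZL} posed this question for tracking. The state $x_t\in\R^n$ is to be steered toward a target $x^*$ by an input $u_t\in\R^k$:
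\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{K,g}\quad &J:=\E\Big[\sum_{t\ge0}\gamma^t\big((x_t-x^*)^\top Q(x_t-x^*)+u_t^\top Ru_t\big)\Big]\\
\text{s.t.}\quad &x_{t+1}=Ax_t+Bu_t,\qquad u_t=Kx_t+g,\qquad x_0\sim N(0,\Sigma).
\end{aligned}
\end{equation}
Here $0<\gamma<1$ and $(A,B)$ is unknown. They write $g=\tilde Kx^*$, which gives the same policies when $x^*\ne0$. Their policy gradient method reaches accuracy $\ep$ in $\tilde O(1/\ep)$ steps, but it must run two policies from the same initial state. They leave open the \emph{one-point} case, in which every rollout has a fresh initial state.

The cost is smooth and grows quadratically around its minimizer. Noisy derivative-free optimization therefore suggests that the limits should be $1/\ep$ queries and $\sqrt T$ regret \cite{Shamir}. We show that both can be beaten, for two separate reasons.

The first reason is specific to tracking. The random cost of a policy has a smallest possible value, which we call its \emph{floor}. For a generic tracking problem the floor determines the optimal policy, and in low dimension it can be estimated faster than the mean.

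The second reason applies in every dimension. A gain at distance $\delta$ from a smooth part of the stability boundary costs about $1/\delta$. A rough estimate of that cost locates the boundary to within $O(\delta)$, and the boundary locally determines the plant. Averaging would give the same accuracy at cost $1/\delta^2$.

\subsection{Our contributions}

We work with a known compact class of controllable plants that has nonempty interior, a common stabilizing gain, and a nondegenerate target (Assumptions \ref{as:class}--\ref{as:target}). We require success with probability $3/4$, as in \cite{RZL}.

First, we find the one-point query complexity of algorithms that stay in a fixed sublevel set of $J$, the regime of the analyses in \cite{Fazel,Malik,RZL}. It has a phase transition at $n=4$ (Theorem \ref{thm:safe}).

Second, we remove this restriction and charge each query its expected cost. For all $n\ge2$ the optimal total charge has order $\ep^{-1/2}$ (Theorem \ref{thm:edge}). The lower bound covers every affine policy, including those with huge gains or offsets.

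Third, for $n\ge3$ and $k\ge2$ we show that the minimax regret has order $T^{1/3}$. If $n\ge5$, confinement to a sublevel set raises it to order $\sqrt T$ (Corollary \ref{cor:regret}).

The upper and lower bounds match up to constants. They are statements about information: our algorithms fit a plant to finitely many scalar statistics, and we do not bound the running time of that fit.

\subsection{Related work}

Global convergence of policy gradient for LQR is due to \cite{Fazel}. Malik et al.\ \cite{Malik} prove query bounds of $\tilde O(\ep^{-2})$ with one-point feedback and $\tilde O(\ep^{-1})$ with two-point feedback. The latter was improved to logarithmic in \cite{MSJ}. Without paired rollouts, \cite{MOG} obtains $\tilde O(\ep^{-1})$ using observed states, and \cite{CK} obtains $\tilde O(\sqrt T)$ regret along one noisy trajectory. Tracking from state data is studied in \cite{KY}. The regret lower bounds in \cite{SF,ZS,Liu} concern trajectories driven by process noise, a different experiment from ours. We borrow the perturbation of the plant used in \cite{SF}.

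Several of our ingredients are classical. Endpoints of distributions can be estimated at nonstandard rates, with a logarithmic gain in the borderline case \cite{Woodroofe,Hall,IH}. Tuning a controller by raising its gain to the stability limit goes back to Ziegler and Nichols \cite{ZN}. Less stable systems can be easier to identify from their states \cite{SMTJR}, and the cost has been used to certify a stability margin \cite{Fazel,PUS}. We also use Fam and Meditch's description of the convex hull of the stable polynomials \cite{FM}. What is new here is that the floor and the stability boundary determine the optimal tracker with Lipschitz accuracy, and that the resulting rates cannot be improved.

\subsection{Notations}

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\rho(\cdot)$ is the spectral radius. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, may depend on all known problem data. They never depend on $\ep$, $T$ or the queried policy. The Hellinger distance $h$ is defined by $h^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. It satisfies $h^2\le\mathrm{TV}\le\sqrt2\,h$ and does not increase under measurable maps. For $0\le\delta\le1/2$, set
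\[
\omega_n(\delta)=\begin{cases}\delta^{n/2},&n\le3,\\ \delta^2\log(1/\delta),&n=4,\\ \delta^2,&n\ge5,\end{cases}
\qquad\omega_n(0)=0 .
\]

\section{Problem Setup}

The data $Q,R,\Sigma\succ0$, $\gamma$ and $x^*$ are known. Write $\theta=(A,B)$, $\pi=(K,g)$, $F=A+BK$ and $\varrho(\theta,K)=\sqrt\gamma\,\rho(F)$. As in \cite{RZL}, a policy is \emph{stable} if $\varrho<1$. Unstable policies have infinite cost almost surely. The cost of a stable policy from the initial state $x$ is
\begin{equation}\label{eq:V}
V^\pi_\theta(x)=(x-m)^\top P(x-m)+v,\qquad P=Q+K^\top RK+\gamma F^\top PF .
\end{equation}
Thus $m$ is the cheapest initial state and $v=v_\theta(\pi)\ge0$ is the floor. Formulas for both are in Appendix \ref{app:value}. Expanding $P$ as a series gives
\begin{equation}\label{eq:J}
J_\theta(\pi)=\tr(P\Sigma)+m^\top Pm+v\ge c\tr P,\qquad \tr P\ge \frac{c}{1-\varrho^2}.
\end{equation}
The optimal policy $\pi^\opt_\theta=(K^\opt,g^\opt)$ has cost $J^\opt_\theta$. It minimizes $V^\pi_\theta(x)$ for every $x$.

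A \emph{query} is a policy $\pi$. The \emph{reply} is $V_\theta^\pi(x_0)$ for a fresh $x_0\sim N(0,\Sigma)$, and nothing else is observed. Algorithms may be adaptive and randomized.

\begin{assumption}\label{as:class}
The plant lies in a known compact set $\Theta\subset\R^{n\times(n+k)}$ with nonempty interior. Every plant in $\Theta$ is controllable.
\end{assumption}

\begin{assumption}\label{as:K0}
A known policy $\pi_0=(K_0,0)$ is stable for every plant in $\Theta$.
\end{assumption}

Fix any level $\bar J>\max_{\theta\in\Theta}J_\theta(\pi_0)$. We call $\pi$ \emph{safe} for $\theta$ if $J_\theta(\pi)\le\bar J$.

\begin{assumption}\label{as:target}
For every plant in $\Theta$: (a) $g^\opt\ne0$; and (b) if $n\le4$, the first $n+1$ states visited by the optimal policy from its cheapest initial state are affinely independent.
\end{assumption}

Only the upper bounds use Assumption \ref{as:target}. The next lemma, proved in Appendix \ref{app:value}, shows that it is generic.

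\begin{lemma}[Genericity]\label{lem:generic}
If $x^*\ne0$, almost every plant is the center of a closed ball $\Theta$ that satisfies Assumptions \ref{as:class}--\ref{as:target} for a suitable $K_0$.
\end{lemma}

\section{Statistical landscape of the LQR tracking problem}

We first show that the floor can stand in for the expected cost.

\begin{lemma}[Quadratic growth]\label{lem:growth}
Uniformly over $\theta\in\Theta$, every policy satisfies $J_\theta(\pi)-J_\theta^\opt\ge c\|\pi-\pi_\theta^\opt\|^2$. Near $\pi_\theta^\opt$ the gap is at most $C\|\pi-\pi_\theta^\opt\|^2$. If $n\le4$, then $v_\theta$ also has its minimum at $\pi^\opt_\theta$, with positive definite Hessian.
\end{lemma}

\begin{proof}
Let $H=R+\gamma B^\top P^\opt B$. Telescoping the Bellman equation along the trajectory of a stable $\pi$ from $x$ gives
\[
V^\pi(x)=V^\opt(x)+\sum_{t\ge0}\gamma^t\big\|H^{1/2}\big((K-K^\opt)x_t+g-g^\opt\big)\big\|^2 .
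\]
The expectation of the term $t=0$ gives the lower bound for $J$. The upper bound follows from smoothness and compactness.

Now take $x=m$. Since $V^\opt(m)\ge v(\pi^\opt)$, the difference $v(\pi)-v(\pi^\opt)$ is at least the sum above. As $\pi\to\pi^\opt$, the states $x_0,\dots,x_n$ converge to affinely independent points. Hence the sum is at least $c\|\pi-\pi^\opt\|^2$ near $\pi^\opt$.
\end{proof}

Define $\phi_\theta=v_\theta$ if $n\le4$, and $\phi_\theta=J_\theta$ if $n\ge5$.

\begin{proposition}[Finitely many safe policies suffice]\label{prop:grid}
There are $\eta_0>0$ and a finite set $\Pi$ of policies, safe for all plants in $\Theta$, with the following properties.
\begin{enumerate}
\item[(i)] The map $\theta\mapsto(J_\theta(\pi))_{\pi\in\Pi}$ is injective on $\Theta$.
\item[(ii)] If $\theta,\theta'\in\Theta$ and $\|\theta-\theta'\|\le\eta_0$, then
$\|\pi^\opt_\theta-\pi^\opt_{\theta'}\|\le C\max_{\pi\in\Pi}|\phi_\theta(\pi)-\phi_{\theta'}(\pi)|$.
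\end{enumerate}
\end{proposition}

The next result says that finitely many stability limits form local coordinates for the plant.

\begin{proposition}[The stability boundary determines the plant locally]\label{prop:edge}
Let $\theta_0$ be controllable and let $d=n(n+k)$. There are an open ball $\mathcal U\ni\theta_0$, constants $s_0,a,b>0$, lines of gains $K_i(s)=\bar K_i+sD_i$, and smooth functions $\tau_i:\mathcal U\to(-s_0/2,s_0/2)$, for $i=1,\dots,d$, such that for all $\theta,\theta'\in\mathcal U$,
\begin{gather}
\frac{a}{\tau_i(\theta)-s}\le J_\theta(K_i(s),0)\le\frac{b}{\tau_i(\theta)-s}\qquad\text{for }-s_0\le s<\tau_i(\theta),\label{eq:blow}\\
\|\theta-\theta'\|\le C\max_i|\tau_i(\theta)-\tau_i(\theta')|.\label{eq:coords}
\end{gather}
\end{proposition}

Both propositions are proved in Appendix \ref{app:geometry}. The key fact is that, on a generic single-input slice, the closed convex hull of the stable gains is a simplex. A simplex has no continuous family of affine symmetries, so the plant cannot move without moving the boundary. The target labels the vertices of the simplex, which rules out discrete symmetries as well.

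Finally we bound the information in one reply. Let $h_\pi$ be the Hellinger distance between the laws of the reply to $\pi$ under $\theta$ and $\theta'$, and let $\delta=\|\theta-\theta'\|>0$.

\begin{proposition}[Information in one reply]\label{prop:info}\leavevmode
\begin{enumerate}
\item[(i)] If $\pi$ is safe for $\theta$ and $\delta\le c$, then $\pi$ is stable for $\theta'$. The two triples $(P,m,v)$ and $(P',m',v')$ differ by at most $C\delta$, and
\[
h_\pi^2\le C\big(\|P-P'\|^2+\|m-m'\|^2+\omega_n(|v-v'|)\big).
\]
\item[(ii)] If $n\ge2$, then $h_\pi^2\le C\,J_\theta(\pi)\,\delta$ for every policy $\pi$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:info}. The difficulty in (ii) is to obtain the first power of $J$ on an unbounded set of policies. We use the fact that the cheapest trajectory of any stable policy has an explicit, nearly flat power spectrum.

\section{Algorithm design}

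\subsection{Estimators from one-point feedback}

\begin{lemma}[Estimators]\label{lem:est}
Let $p\in(0,1)$. Each of the following estimates can be made with probability at least $1-p$.
\begin{enumerate}
\item[(i)] For any stable $\pi$, an estimate $\hat J\in[J_\theta(\pi)/2,\,2J_\theta(\pi)]$ from $O(\log(2/p))$ replies.
\item[(ii)] For safe $\pi$ and small $\delta$, an estimate of $\phi_\theta(\pi)$ within $\delta$ from $C_p/\omega_n(\delta)$ replies.
\end{enumerate}
\end{lemma}

In (ii) we use the minibatch average for $n\ge5$, the minibatch \emph{minimum} for $n\le3$, and a corrected minimum for $n=4$. See Appendix \ref{app:est}.

\subsection{Proposed algorithms}

Cover $\Theta$ by finitely many balls $\mathcal U$ from Proposition \ref{prop:edge}. Choose $\eta\le\eta_0/2$ so that every closed $\eta$-ball centered in $\Theta$ lies in one of them. Both algorithms start with the same step.

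\paragraph{Localization.} Query each policy in $\Pi$ a fixed number of times. Choose $\bar\theta\in\Theta$ whose costs on $\Pi$ are closest to the sample means in the maximum norm. Set $\Theta_0=\{\theta'\in\Theta:\|\theta'-\bar\theta\|\le\eta\}$.

\medskip
The map in Proposition \ref{prop:grid}(i) is continuous and injective on a compact set, so its inverse is uniformly continuous. The replies on $\Pi$ have bounded variance. A constant number of safe queries therefore gives $\theta\in\Theta_0$ with probability at least $7/8$.

\paragraph{Algorithm 1 (safe queries, accuracy parameter $\delta$).}
\begin{enumerate}
\item Localize.
\item Estimate $\phi_\theta(\pi)$ within $\delta$ for each $\pi\in\Pi$, using Lemma \ref{lem:est}(ii) with $p=1/(8|\Pi|)$.
\item Choose $\hat\theta\in\Theta_0$ that fits these estimates best in the maximum norm. Return $\pi^\opt_{\hat\theta}$.
\end{enumerate}

\paragraph{Algorithm 2 (edge probing, accuracy parameter $\delta<1$, small constant $p_0$).}
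\begin{enumerate}
\item Localize, and select a ball $\mathcal U\supset\Theta_0$ from the cover.
\item For each $i\le d$, set $s=-s_0$ and $\hat J_{\rm old}=1$, and repeat:
\begin{enumerate}
\item Compute $\hat J$ at $(K_i(s),0)$, using Lemma \ref{lem:est}(i) with $p=p_0\delta\hat J_{\rm old}$.
\item If $\hat J\ge1/\delta$, record $\hat\tau_i=s$ and go to the next $i$.
\item Otherwise set $s\leftarrow s+a/(4\hat J)$ and $\hat J_{\rm old}\leftarrow\hat J$.
\end{enumerate}
\item Choose $\hat\theta\in\Theta_0$ minimizing $\max_i|\tau_i(\hat\theta)-\hat\tau_i|$. Return $\pi^\opt_{\hat\theta}$.
\end{enumerate}

Two features of Algorithm 2 matter for the analysis.
\begin{itemize}
\item \textit{Step size (Step 2c).} By \eqref{eq:blow}, the reciprocal of the cost measures the distance to the boundary. The algorithm can thus approach the boundary geometrically without crossing it.
\item \textit{Batch size (Step 2a).} Cheap early rounds use large batches, and expensive late rounds use batches of constant size. This avoids any logarithmic factor in the total cost.
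\end{itemize}

\section{Main results}

\subsection{Minimax rates}

\textbf{Preliminaries.} A policy is $\ep$-optimal if $J_\theta(\pi)\le J_\theta^\opt+\ep$. Let $\pi_1,\pi_2,\dots$ denote the queries. Each quantity below is the infimum of the bounds that a single algorithm can meet, with probability at least $3/4$, for every $\theta\in\Theta$.
\begin{itemize}
\item $N(\ep)$ bounds the number of queries, when all queries must be safe and the output $\ep$-optimal.
\item $W(\ep)$ bounds the total cost $\sum_iJ_\theta(\pi_i)$, when the output must be $\ep$-optimal.
\item $\mathcal R(T)$ bounds the regret $\sum_{i=1}^T(J_\theta(\pi_i)-J^\opt_\theta)$. For $\mathcal R_{\rm safe}(T)$, all $T$ queries must also be safe.
\end{itemize}

\begin{theorem}[Complexity inside a sublevel set]\label{thm:safe}
Under Assumptions \ref{as:class}--\ref{as:target}, as $\ep\to0$,
\[
N(\ep)\asymp\begin{cases}\ep^{-n/4},&n\le3,\\ \big(\ep\log(1/\ep)\big)^{-1},&n=4,\\ \ep^{-1},&n\ge5.\end{cases}
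\]
Algorithm 1 attains these rates.
\end{theorem}

\begin{theorem}[Total cost of learning]\label{thm:edge}
Under Assumptions \ref{as:class}, \ref{as:K0} and \ref{as:target}(a), for every $n\ge2$,
\[
W(\ep)\asymp\ep^{-1/2}\qquad\text{as }\ep\to0 .
\]
Algorithm 2 attains this rate. On its success event it makes $O(\log^2(1/\ep))$ queries, all stable.
\end{theorem}

\begin{corollary}[Regret]\label{cor:regret}
Under the assumptions of Theorem \ref{thm:edge}, let $k\ge2$ and $T\to\infty$. If $n\ge3$, then $\mathcal R(T)\asymp T^{1/3}$. If $n\ge5$, then $\mathcal R_{\rm safe}(T)\asymp\sqrt T$.
\end{corollary}

\paragraph{The price of a sublevel set.} Every query costs at least a constant. For $n\ge5$, safe learning therefore costs order $1/\ep$, the square of the unrestricted optimum. No one-point gradient estimator can close this gap while its queries stay safe.

\paragraph{The role of the target.} If $x^*=0$ and $g=0$, the floor is identically zero. The $\omega_n$ term in Proposition \ref{prop:info}(i) then vanishes, and our proof gives $N(\ep)\ge c/\ep$ in every dimension. The speedup in Theorem \ref{thm:safe} is thus unavailable to linear policies in ordinary LQR. In contrast, Algorithm 2 uses the target only to localize. If $\Theta$ is a sufficiently small ball around a controllable plant, that step can be skipped, and Theorem \ref{thm:edge} holds for every $x^*$, including zero.

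\paragraph{Dependence on the feedback model.} The floor estimators use exact replies. Algorithm 2 needs only independent unbiased replies with variance at most $CJ^2$. Theorem \ref{thm:edge} therefore survives independent, centered measurement noise with a fixed law of finite variance, since such noise cannot increase $h_\pi$. We stress that replies are infinite-horizon costs and that stability is meant in the discounted sense. Near the boundary the undiscounted state grows, and the cost \eqref{eq:problem} is the only penalty charged for this.

\subsection{Proof of the upper bounds}

In both proofs we take $\delta=c\sqrt\ep$ and condition on the event $\theta\in\Theta_0$.

\begin{proof}[Upper bound in Theorem \ref{thm:safe}]
With probability at least $7/8$, all estimates are accurate within $\delta$. The true plant is a candidate in Step 3, so $\max_\Pi|\phi_{\hat\theta}-\phi_\theta|\le2\delta$. Also $\|\hat\theta-\theta\|\le2\eta\le\eta_0$. Proposition \ref{prop:grid}(ii) and Lemma \ref{lem:growth} bound the optimality gap by $C\delta^2\le\ep$. The algorithm makes $O(1/\omega_n(\sqrt\ep))$ queries, all in $\Pi$.
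\end{proof}

\begin{proof}[Upper bound in Theorem \ref{thm:edge}]
Fix $i$, and let $\Gamma_j=\tau_i(\theta)-s$ be the gap in round $j$. Initially $\Gamma_0\asymp1$. As long as the estimates are correct within a factor of two, \eqref{eq:blow} gives
\[
\frac{a}{2\Gamma_j}\le\hat J_j\le\frac{2b}{\Gamma_j},
\qquad\text{and hence}\qquad
\frac12\Gamma_j\le\Gamma_{j+1}\le\Big(1-\frac a{8b}\Big)\Gamma_j .
\]
So all queries are stable. A round that does not stop has $\Gamma_j>a\delta/2$, and therefore every round has $\Gamma_j>a\delta/4$. The search stops after $O(\log(1/\delta))$ rounds, with a gap of at most $2b\delta$.

Since the gaps decrease geometrically, $\sum_j1/\Gamma_j\le C/\delta$. The conditional failure probabilities up to the first failure thus sum to at most
\[
p_0\delta\Big(1+\sum_j2b/\Gamma_j\Big)\le Cp_0 .
\]
Choose $p_0$ so that all $d$ searches succeed with probability at least $7/8$.

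Round $j$ uses $O(\log(2+\Gamma_j/\delta))$ queries, which gives $O(\log^2(1/\delta))$ in all. Their total cost is at most
\[
\frac C\delta\sum_j\frac{\log(2+\Gamma_j/\delta)}{\Gamma_j/\delta}\le\frac{C'}\delta ,
\]
because the ratios $\Gamma_j/\delta$ are geometrically spaced and bounded below. Localization adds a constant. Finally, \eqref{eq:coords} gives $\|\hat\theta-\theta\|\le C\delta$. The optimal policy is Lipschitz on $\Theta$ (Appendix \ref{app:value}), so Lemma \ref{lem:growth} bounds the gap by $C\delta^2\le\ep$.
\end{proof}

For Corollary \ref{cor:regret}, run Algorithm 2 with $\ep=T^{-2/3}$ and then repeat its output. The regret is $O(\ep^{-1/2}+T\ep)=O(T^{1/3})$. Algorithm 1 with $\ep=T^{-1/2}$ likewise gives regret $O(\sqrt T)$. Its output is safe for large $T$ because $\max_\Theta J_\theta^\opt<\bar J$.

\subsection{Proof of the lower bounds}

The proof has three steps: a testing inequality of Le Cam type, the construction of two nearby plants, and an application of Proposition \ref{prop:info}.

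\begin{lemma}[Testing]\label{lem:test}
Let $E$ be an event determined by the run of an algorithm, with $\PP_\theta(E)\ge3/4$ and $\PP_{\theta'}(E)\le1/4$. Suppose that on $E$ there are at most $N<\infty$ queries and $\sum_ih_{\pi_i}^2\le\beta$. Then $\beta\ge1/8$.
\end{lemma}

\begin{proof}
Assume $\beta<1$. Halt the algorithm just before any query that would violate either bound. This does not change $E$. Fix the internal randomness. We claim that the affinity $1-h^2$ between the two laws of the run is at least $1-\beta$.

Whatever the first reply is, the rest of the run has budget $\beta-h_{\pi_1}^2$. Induction on $N$ then bounds the affinity below by $(1-h_{\pi_1}^2)(1-\beta+h_{\pi_1}^2)\ge1-\beta$. Averaging over the internal randomness gives $1/2\le\mathrm{TV}\le\sqrt{2\beta}$.
\end{proof}

\textbf{Two plants.} Choose an interior point $\theta$ of $\Theta$ with $A\ne0$. Let $K,g,P,F$ refer to its optimal policy, which satisfies $RK+\gamma B^\top PF=0$. Then $F\ne0$, since otherwise $K=0$ and $A=0$. Choose $w\in\R^n$ with $w^\top PF\ne0$ and a unit vector $e\in\R^k$. If $k\ge2$, take $e\perp g$. Following \cite{SF}, put
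\[
\theta_s=(A_s,B_s)=(A-s\,we^\top K,\ B+s\,we^\top).
\]
The gain $K$ has the same $F$ and $P$ for every $s$. If $k\ge2$, then $B_sg=Bg$, so the whole closed loop is unchanged.

Let $P_{s,K'}$ be the matrix in \eqref{eq:V} for plant $\theta_s$ and gain $K'$. The smooth function
\[
(s,K')\mapsto RK'+\gamma B_s^\top P_{s,K'}(A_s+B_sK')
\]
vanishes at $K'=K^\opt_{\theta_s}$ and equals $\gamma s\,ew^\top PF$ at $K'=K$. Hence $\|K^\opt_{\theta_s}-K\|\ge c|s|$ for small $s$. Put $\theta'=\theta_\delta$. By Lemma \ref{lem:growth}, every policy satisfies
\begin{equation}\label{eq:sep}
\big(J_\theta(\pi)-J_\theta^\opt\big)+\big(J_{\theta'}(\pi)-J_{\theta'}^\opt\big)\ge c\delta^2 .
\end{equation}

\begin{proof}[Lower bounds in Theorems \ref{thm:safe} and \ref{thm:edge}]
Take $\delta=C_1\sqrt\ep$, with $C_1$ so large that \eqref{eq:sep} prevents any policy from being $\ep$-optimal for both plants. Let $E$ be the success event for $\theta$. Then $\PP_{\theta'}(E)\le1/4$.

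With at most $N$ safe queries, Proposition \ref{prop:info}(i) and Lemma \ref{lem:test} give $CN\omega_n(\delta)\ge1/8$. With total cost at most $W$, the number of queries is bounded by \eqref{eq:J}, and Proposition \ref{prop:info}(ii) gives $CW\delta\ge1/8$.
\end{proof}

\begin{proof}[Lower bounds in Corollary \ref{cor:regret}]
Suppose that an algorithm meets the regret bound $\mathcal R>0$. We may assume that $\mathcal R/T$ is small. Take $\delta=C_1\sqrt{\mathcal R/T}$, so that \eqref{eq:sep} makes the success events for $\theta$ and $\theta'$ disjoint. Write $\Delta_i=J_\theta(\pi_i)-J^\opt_\theta$, and fix a small closed ball of safe policies around $\pi^\opt_\theta$.

Inside the ball, $(P,m,v)$ is smooth in $(s,\pi)$, and at $\pi=\pi_\theta^\opt$ it does not depend on $s$. The two triples at $\pi_i$ therefore differ by at most $C\delta\|\pi_i-\pi_\theta^\opt\|\le C\delta\sqrt{\Delta_i}$. For $n\ge3$, Proposition \ref{prop:info}(i) gives $h_{\pi_i}^2\le C\delta^{3/2}\Delta_i^{3/4}$.

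Outside the ball, $\Delta_i\ge c$, so $J_\theta(\pi_i)\le C\Delta_i$. Proposition \ref{prop:info}(ii) gives $h_{\pi_i}^2\le C\delta\Delta_i$. Lemma \ref{lem:test} and H\"older's inequality now yield
\[
\tfrac18\le C\big(\delta^{3/2}\mathcal R^{3/4}T^{1/4}+\delta\mathcal R\big)\le C'\mathcal R^{3/2}T^{-1/2},
\]
so $\mathcal R\ge cT^{1/3}$.

If $n\ge5$ and all queries are safe, Proposition \ref{prop:info}(i) gives $h_{\pi_i}^2\le C\delta^2\Delta_i$ both inside and outside the ball. Then $1/8\le C\mathcal R^2/T$.
\end{proof}

\section{Conclusion and future work}

For compact classes of nondegenerate tracking problems, we found the optimal one-point rates with and without a sublevel set constraint. Inside a sublevel set, averaging costs is rate-optimal from five states onward. Without the constraint, a multivariable version of the Ziegler--Nichols experiment is rate-optimal from two states onward. Open questions include (1) the dependence of the constants on dimension, (2) the rates when the level $\bar J$ grows with $1/\ep$, and (3) efficient algorithms that reach these rates without fitting a plant.

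\appendix

\section{Value function and genericity}\label{app:value}

Matching coefficients in the policy evaluation equation, as in \cite{RZL}, gives $V^\pi_\theta(x)=x^\top Px+2q^\top x+r$, where
\begin{align*}
q&=(I-\gamma F^\top)^{-1}(K^\top Rg+\gamma F^\top PBg-Qx^*),\\
(1-\gamma)r&=(x^*)^\top Qx^*+g^\top(R+\gamma B^\top PB)g+2\gamma q^\top Bg .
\end{align*}
Thus $m=-P^{-1}q$ and $v=r-q^\top P^{-1}q$. The matrices $I-\gamma F\otimes F$, $I-\gamma F$ and $P$ are invertible at stable policies. Hence $J$ and $v$ are ratios of polynomials in $(\theta,\pi)$ whose denominators do not vanish at stable policies.

The optimal policy satisfies
\begin{equation}\label{eq:opt}
RK+\gamma B^\top PF=0,\qquad g=\gamma H^{-1}\ell_\theta(K)^\top,\qquad \ell_\theta(K):=(x^*)^\top Q(I-\gamma F)^{-1}B .
\end{equation}
The linearization of the Riccati equation at its stabilizing solution is the invertible map $X\mapsto X-\gamma F^\top XF$. By the implicit function theorem, $\pi^\opt_\theta$ is real analytic on the open set $\mathcal O$ of plants that admit a stable gain. In particular it is Lipschitz on $\Theta$.

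\begin{proof}[Proof of Lemma \ref{lem:generic}]
The set $\mathcal O$ is connected. Indeed, for a stable gain $K$, move along $(A+sBK,B)$ for $0\le s\le1$, and then scale both matrices to zero. Both conditions in Assumption \ref{as:target} say that an analytic function on $\mathcal O$ is nonzero. One example of each therefore shows that they hold on an open set of full measure.

For (a), take $A=0$ and $B^\top Qx^*\ne0$. Then $F=0$, and $g^\opt\ne0$ by \eqref{eq:opt}.

Condition (b) says that $x_1-x_0$ is a cyclic vector for $F$, because $x_{t+1}-x_t=F^t(x_1-x_0)$. Take $B=0$ and $A=sA_1$, where $x^*$ is cyclic for $A_1$. As $s\to0$ we have $m\to x^*$ and $x_1-x_0\to-x^*$. So (b) holds for small $s\ne0$.

Controllability also holds on an open set of full measure. Finally, a stable gain for one plant is stable for all nearby plants.
\end{proof}

\section{Geometry of the stable set}\label{app:geometry}

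Let $\chi_{\theta,K}(z)=\det(zI-\sqrt\gamma(A+BK))$. Identify monic real polynomials of degree $n$ with $\R^n$, and let $\mathcal S$ be the set of those with all roots in the open unit disc. This set is open and connected, as one sees by scaling the roots to zero. We use three facts.

\textbf{(G1)} \emph{The convex hull of $\overline{\mathcal S}$ is the simplex with vertices $(z-1)^j(z+1)^{n-j}$, $0\le j\le n$} \cite{FM}. To see this, note that each real linear factor is a convex combination of $z\pm1$. Each real quadratic factor is a convex combination of $(z\pm1)^2$ and $z^2-1$. Now multiply out.

\textbf{(G2)} Call $(K_1,u)\in\R^{k\times n}\times\R^k$ \emph{admissible} if $(A+BK_1,Bu)$ is controllable. For a controllable plant such a pair exists by Heymann's lemma \cite{Heymann}. Admissibility is the nonvanishing of a polynomial, so it holds on an open dense set. For an admissible pair, single-input pole placement says that $\kappa\mapsto\chi_{\theta,K_1+u\kappa^\top}$ is an affine bijection from $\R^n$ to the monic polynomials.

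\textbf{(G3)} \emph{The family $(\chi_{\theta,K})_K$ determines a controllable $\theta$. If its derivative in a direction $\dot\theta$ vanishes for all $K$, then $\dot\theta=0$.} Indeed,
\[
\frac{\det(zI-A-BK)}{\det(zI-A)}=\det\big(I-K(zI-A)^{-1}B\big).
\]
The part linear in $K$ determines $(zI-A)^{-1}B$, and hence every $A^jB$. By controllability these determine $A$ and $B$. Likewise, if every $A^jB$ has zero derivative, then $\dot B=0$ and $\dot AA^jB=0$ for all $j$, so $\dot A=0$.

\subsection{Proof of Proposition \ref{prop:grid}}

Let $f$ be $J$ or $v$, and write $f_\theta=\mathsf n_\theta/\mathsf d_\theta$ as in Appendix \ref{app:value}. The polynomial $D=\mathsf n_\theta\mathsf d_{\theta'}-\mathsf n_{\theta'}\mathsf d_\theta$ has degree in $\pi$ at most some $d_0(n,k)$. Let $\Pi$ be a product grid with $d_0+1$ points per coordinate, inside a box around $\pi_0$ that is safe for all of $\Theta$. Values on $\Pi$ determine such polynomials linearly. Hence
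\begin{equation}\label{eq:coef}
\text{every coefficient of $D$ is at most }C\max_\Pi|f_\theta-f_{\theta'}|\text{ in absolute value.}
\end{equation}

\emph{Part (ii).} By Lemma \ref{lem:growth} and compactness, there are uniform $r_0,\eta_0,c>0$ with the following property. If $\|\theta-\theta'\|\le\eta_0$, the ball of radius $r_0$ around $\pi_\theta^\opt$ contains $\pi_{\theta'}^\opt$ and is stable for both plants. Moreover, $|\mathsf d_\theta\mathsf d_{\theta'}|\ge c$ and $\nabla^2\phi_\theta\succeq cI$ on that ball. Each optimal policy is a stationary point of its own $\phi$, so
\[
c\|\pi_{\theta'}^\opt-\pi_\theta^\opt\|\le\|\nabla\phi_\theta(\pi^\opt_{\theta'})\|
=\Big\|\nabla\Big(\frac{D}{\mathsf d_\theta\mathsf d_{\theta'}}\Big)(\pi_{\theta'}^\opt)\Big\|.
\]
Now apply \eqref{eq:coef}.

\emph{Part (i).} Suppose $J_\theta=J_{\theta'}$ on $\Pi$. By \eqref{eq:coef}, the two costs agree at every policy that is stable for both plants. The cost is a quadratic polynomial in $g$. Since
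\[
\sum_t\gamma^t\E x_t=\frac\gamma{1-\gamma}(I-\gamma F)^{-1}Bg,
\]
its linear term is $-\frac{2\gamma}{1-\gamma}\ell_\theta(K)g$. So $\ell_\theta=\ell_{\theta'}$ at these gains.

By \eqref{eq:opt} and Assumption \ref{as:target}(a), the rational function $\ell_\theta$ is not identically zero. For a dense set of $K_1$ near $K_0$, we can therefore choose $u$ so that $\ell_\theta(K_1)u\ne0$ and $(K_1,u)$ is admissible for both plants. Let $\chi_\kappa,\chi'_\kappa$ be the two polynomials at the gain $K_1+u\kappa^\top$. Let $S,S'\subset\R^n$ be the two sets of stable $\kappa$. They are open and connected, and both contain $0$.

If $S\not\subset S'$, there is a point in $S\cap\partial S'$. As we approach it from $S'$ with $g=0$, the cost $J_\theta$ stays bounded, while $J_{\theta'}\to\infty$ by \eqref{eq:J}. This is impossible. By symmetry, $S=S'$.

Put $z_0=\gamma^{-1/2}>1$. The Sherman--Morrison formula gives
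\[
\ell_\theta(K_1+u\kappa^\top)u=\ell_\theta(K_1)u\cdot\frac{\chi_0(z_0)}{\chi_\kappa(z_0)},
\]
and similarly for $\theta'$. Hence the affine functions $\chi_\kappa(z_0)$ and $\chi_\kappa'(z_0)$ of $\kappa$ are positive multiples of each other.

Both affine bijections $\kappa\mapsto\chi_\kappa$ and $\kappa\mapsto\chi'_\kappa$ send the vertices of $\operatorname{conv}\overline S$ to those in (G1). The values $(z_0-1)^j(z_0+1)^{n-j}$ strictly decrease in $j$, so the two maps send the vertices in the same order. They are therefore equal. Thus $\chi_{\theta,K_1}=\chi_{\theta',K_1}$ for a dense set of $K_1$ near $K_0$, and hence for all gains. By (G3), $\theta=\theta'$. \qed

\subsection{Proof of Proposition \ref{prop:edge}}

Call a point of $\partial\mathcal S$ \emph{regular} if its roots on the unit circle consist of one simple real root or one simple nonreal conjugate pair. Near such a point, the largest root modulus is a smooth function. Its gradient is nonzero, as scaling the roots shows. Its level set at $1$ coincides locally with $\partial\mathcal S$ and consists of regular points.

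Every other boundary point has at least two factors of the form $z\pm1$ or $z^2-2z\cos\xi+1$. Such points lie in finitely many smooth images of $\R^{n-2}$, and there are none if $n=1$.

Call $K$ \emph{critical} if $\chi_{\theta_0,K}$ is regular and $\nabla_K\varrho(\theta_0,K)\ne0$. We claim that the vectors $\nabla_\theta\varrho(\theta_0,K)$, over all critical $K$, span $\R^d$.

Let $\dot\theta$ be orthogonal to all of them, and fix an admissible pair $(K_1,u)$. The derivative of $\chi_{\theta,K_1+u\kappa^\top}$ in the direction $\dot\theta$ is affine in $\kappa$. By (G2), it defines an affine vector field $\mathcal L$ on the monic polynomials. Each regular point comes from a critical gain in this slice, so $\mathcal L$ is tangent to $\partial\mathcal S$ at every regular point.

By uniqueness for ordinary differential equations, a flow line starting in $\mathcal S$ cannot first meet the boundary at a regular point, in either time direction. The flow lines through nonregular points fill a null set, since they lie in finitely many smooth images of $\R^{n-1}$. Almost every point of $\mathcal S$ therefore stays in $\mathcal S$ for all time. By continuity, the flow maps $\overline{\mathcal S}$ onto itself.

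The flow consists of affine maps, so it permutes the vertices in (G1). It is continuous in time, so it fixes them. Hence $\mathcal L=0$. In particular $\chi_{\theta,K_1}$ has zero derivative for a dense set of $K_1$, and thus for all $K_1$. By (G3), $\dot\theta=0$. This proves the claim.

Choose critical gains $\bar K_1,\dots,\bar K_d$ whose vectors $\nabla_\theta\varrho$ form a basis, and put $D_i=\nabla_K\varrho(\theta_0,\bar K_i)$. For $\theta$ near $\theta_0$ and $|s|\le s_0$ small, $\partial_s\varrho(\theta,K_i(s))\asymp1$. The implicit function theorem defines $\tau_i$ by $\varrho(\theta,K_i(\tau_i(\theta)))=1$, and $1-\varrho\asymp\tau_i(\theta)-s$ for $s<\tau_i(\theta)$. Each $\nabla\tau_i(\theta_0)$ is a nonzero multiple of the corresponding basis vector. The inverse function theorem gives \eqref{eq:coords} on a small ball.

In this neighborhood, the dominant eigenvalues of $\sqrt\gamma F$ are simple and uniformly separated in modulus from the rest. Hence $\|(\sqrt\gamma F)^t\|\le C\varrho^t$. Together with \eqref{eq:J}, this gives
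\[
J_\theta(K_i(s),0)=\tr(P\Sigma)+\frac{(x^*)^\top Qx^*}{1-\gamma}\asymp\frac1{1-\varrho},
\]
which is \eqref{eq:blow}. \qed

\section{Information in one reply}\label{app:info}

\subsection{Sensitivity to the plant}

Fix a stable policy and put $L=\tr P$, so that $c\le L\le CJ$. A dot denotes differentiation in a unit direction $\dot\theta=[\dot A\ \dot B]$.

\begin{lemma}\label{lem:sens}
Let $\Lambda$ be the symmetric solution of $\Lambda P+P\Lambda=\dot P$. Then, for all $x\in\R^n$,
\[
|\dot v|\le CJ\sqrt L,\qquad\|P^{1/2}\dot m\|\le C\sqrt{JL},\qquad\|\Lambda x\|\le C\sqrt L\,\|P^{1/2}x\| .
\]
\end{lemma}

\begin{proof}
For the trajectory from $x$, define
\[
y_t(x)=\gamma^{t/2}\begin{bmatrix}Q^{1/2}(x_t-x^*)\\R^{1/2}u_t\end{bmatrix},\qquad
z_t=\gamma^{t/2}\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad
G_t=\begin{bmatrix}Q^{1/2}\\R^{1/2}K\end{bmatrix}(\sqrt\gamma F)^t .
\]
In $\ell^2$ we have $y(x)=y(0)+Gx$, $\|y(x)\|^2=V(x)$ and $\|Gx\|=\|P^{1/2}x\|$. All these sequences decay geometrically. Write $\widehat y(\xi)=\sum_ty_te^{i\xi t}$, and let $\int$ denote the average over $\xi\in[0,2\pi]$. By Parseval's identity, $\int\|\widehat G\|^2=L$.

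With the initial state held fixed, $\dot y_t=\sqrt\gamma\sum_{s<t}G_{t-1-s}\dot\theta z_s$. Apply this also to the case $g=0$, $x^*=0$. We obtain, at each frequency,
\begin{equation}\label{eq:conv}
\|\widehat{\dot y}\|\le\|\widehat G\|\,\|\widehat z\|,\qquad
\|\widehat{\dot G}x\|\le C\|\widehat G\|\,\|\widehat Gx\| .
\end{equation}

\emph{The cheapest trajectory has a flat spectrum.} Let $y=y(m)$. By minimality, $\langle Gx,y\rangle=0$ for all $x$. The shifted sequence $(\gamma^{-j/2}y_{t+j})_t$ equals $y(x_j)=y+G(x_j-m)$. Therefore $\sum_ty_t^\top y_{t+j}=\gamma^{j/2}v$ for all $j\ge0$, and
\[
\|\widehat y(\xi)\|^2=v\sum_{j\in\mathbb Z}\gamma^{|j|/2}e^{i\xi j}\le Cv\le CJ .
\]
It follows that $\|\widehat z\|^2\le C(v+1)\le CJ$ on this trajectory. By \eqref{eq:conv}, $\|\dot y\|\le C\sqrt{JL}$. Since $\dot v=2\langle y,\dot y\rangle$, the first bound follows.

\emph{The minimizer.} Differentiating $\langle Gx,y(m)\rangle=0$ gives
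\[
x^\top P\dot m=-\langle\dot Gx,y\rangle-\langle Gx,\dot y\rangle .
\]
By \eqref{eq:conv} and Cauchy--Schwarz, the first term is at most
\[
C\sup\|\widehat y\|\int\|\widehat G\|\,\|\widehat Gx\|\le C\sqrt{JL}\,\|P^{1/2}x\|
\]
in absolute value. The second term obeys the same bound. Take $x=\dot m$.

\emph{The matrix $P$.} Put $\Phi=(I-e^{i\xi}\sqrt\gamma F)^{-1}$. The autocorrelation of $Gx$ at lag $j\ge0$ is $x^\top P(\sqrt\gamma F)^jx$. Hence
\[
\|\widehat Gx\|^2=2\operatorname{Re}(x^\top P\Phi x)-x^\top Px\le2\|Px\|\,\|\Phi x\|\le C\|Px\|\,\|\widehat Gx\|,
\]
where the last step uses $Q\succ0$. So $\|\widehat Gx\|\le C\|Px\|$ at every frequency. By \eqref{eq:conv},
\[
|x'^\top\dot Px|\le C\int\|\widehat G\|\,\|\widehat Gx'\|\,\|\widehat Gx\|\le C\sqrt L\,\|Px'\|\,\|P^{1/2}x\| .
\]
In an orthonormal eigenbasis of $P$, with eigenvalues $p_i$, this reads $|\dot P_{ij}|\le C\sqrt L\,p_i\sqrt{p_j}$. Thus $|\Lambda_{ij}|=|\dot P_{ij}|/(p_i+p_j)\le C\sqrt{Lp_j}$, which gives the third bound.
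\end{proof}

Since $\|P^{1/2}m\|^2\le J$ and $P\succeq Q$, the lemma and \eqref{eq:J} imply
\begin{equation}\label{eq:speed}
\|\Lambda\|+\|\Lambda m\|+\|\dot m\|\le CJ,\qquad\|\dot P\|+|\dot L|\le CJL,\qquad|\dot J|\le CJ^2 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:info}}

Let $J$ and $L$ refer to $\theta$. Suppose that $J\delta\le c$ for a small constant $c$. Otherwise (ii) is trivial, and (i) does not apply. Move from $\theta$ to $\theta'$ along the segment at unit speed, with parameter $s\in[0,\delta]$.

By \eqref{eq:speed}, $1/J_s$ is Lipschitz while the policy is stable. By \eqref{eq:J}, it would tend to zero if stability were lost. So the policy is stable on the whole segment, with $J_s\le2J$. Gronwall's inequality gives $L_s\le CL$. Lemma \ref{lem:sens} then yields
\begin{equation}\label{eq:dv}
|v-v'|\le CJ\sqrt L\,\delta .
\end{equation}

The reply is $v+X$, where $X=\|Z\|^2$ and $Z=P^{1/2}(x_0-m)$. Put $\alpha=|v-v'|$. Identifying variables with their laws, the triangle inequality gives
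\begin{equation}\label{eq:tri}
h_\pi\le h(X,X')+h(X,X+\alpha).
\end{equation}
If $\varphi$ is the Gaussian density of $Z$, the pair $(\|Z\|^2,Z/\|Z\|)$ has density
\begin{equation}\label{eq:polar}
f(y,u)=\tfrac12\,y^{n/2-1}\varphi(\sqrt y\,u)\,\mathbf 1_{y>0},\qquad u\in\mathbb S^{n-1}.
\end{equation}

\emph{Part (i).} When $J\le\bar J$, \eqref{eq:speed} and \eqref{eq:dv} show that the triples differ by $O(\delta)$. The mean and covariance of $Z$ stay in a compact set of nondegenerate parameters. Hence
\[
h(X,X')\le h(Z,Z')\le C(\|P-P'\|+\|m-m'\|).
\]
Moreover, $|\partial_y\sqrt f|\le Cy^{n/4-3/2}e^{-cy}$ for $y>0$. Compare $\sqrt{f(y+\alpha,u)}$ with $\sqrt{f(y,u)}$ separately on $y\le\alpha$ and on $y>\alpha$. This gives
\[
h^2(X,X+\alpha)\le C\alpha^{n/2}+C\alpha^2\int_\alpha^\infty y^{n/2-3}e^{-cy}\,dy\le C\omega_n(\alpha).
\]
Now use \eqref{eq:tri}.

\emph{Part (ii), change of shape.} Fix $s$. For small $t$, let $U_t$ be the positive definite solution of $U_tP_sU_t=P_{s+t}$. It is smooth in $t$, with $U_t=I+t\Lambda+o(t)$. Then
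\[
X_{s+t}=\zeta_t^\top P_s\zeta_t,\qquad\zeta_t=U_t(x_0-m_{s+t})\sim N(-U_tm_{s+t},\,U_t\Sigma U_t).
\]
At $t=0$ the covariance is the fixed matrix $\Sigma$. The mean and covariance have derivatives $-(\Lambda m+\dot m)$ and $\Lambda\Sigma+\Sigma\Lambda$, both $O(J)$ by \eqref{eq:speed}. Hence
\[
h(X_{s+t},X_s)\le h(\zeta_t,\zeta_0)\le CJ|t|+o(t).
\]
This holds at every $s$, so $h(X,X')\le CJ\delta$.

\emph{Part (ii), shift.} Rotate $Z$ so that its coordinates are independent, with variances $\lambda_1\ge\dots\ge\lambda_n$. Then $\lambda_1\ge cL$ and $\lambda_2\ge c$. Adding an independent variable cannot increase total variation, so we may keep only the first two coordinates.

For these two coordinates, \eqref{eq:polar} becomes $\frac12\varphi(\sqrt y\,u)\mathbf 1_{y>0}$. For each $u$, this function of $y$ is unimodal and bounded by $C/\sqrt{\lambda_1\lambda_2}$, whatever the mean of $Z$ is. Shifting a unimodal nonnegative function by $\alpha$ changes it in $L^1$ by at most $2\alpha$ times its supremum. With \eqref{eq:dv}, this gives
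\[
h^2(X,X+\alpha)\le\mathrm{TV}(X,X+\alpha)\le C\alpha/\sqrt L\le CJ\delta .
\]
Since $J\delta\le c$, \eqref{eq:tri} gives $h_\pi^2\le CJ\delta$. \qed

\section{Proof of Lemma \ref{lem:est}}\label{app:est}

Write the reply as $Y=v+\|Z\|^2$ with $Z\sim N(\mu,S)$. Then
\[
\operatorname{Var}Y=2\tr S^2+4\mu^\top S\mu\le2J^2 .
\]
An average of $32$ replies is within $J/2$ of $J$ with probability at least $3/4$. The median of $O(\log(2/p))$ such averages proves (i). Chebyshev's inequality proves (ii) for $n\ge5$.

Now let $n\le4$ and let $\pi$ be safe. Integrate \eqref{eq:polar} over $u$. The linear Taylor term of $\varphi$ cancels by symmetry, so $Y-v$ has density
\[
f(y)=\kappa\,y^{n/2-1}(1+O(y))\qquad\text{as }y\downarrow0,
\]
uniformly, with $\kappa\asymp1$. The minimum $\tilde v$ of $M$ replies therefore satisfies $\PP(\tilde v-v>\delta)\le\exp(-cM\delta^{n/2})$ for small $\delta$. This proves (ii) for $n\le3$.

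For $n=4$, let constants depend on $p$. With probability at least $1-p/2$, the error $\nu=\tilde v-v$ lies in $[0,CM^{-1/2}]$. Condition on such a value, and draw $M$ new replies. The variables $U=Y-\tilde v$ have density $f(y+\nu)$. Set $y_1=M^{-1/3}$, $y_2=M^{-1/4}$ and
\[
\psi(y)=\Big(\frac1y-\frac2{y_1+y_2}\Big)\mathbf 1_{[y_1,y_2]}(y),\qquad I_\psi=\int\psi(y)\,dy .
\]
Then $\int y\psi(y)\,dy=0$ and $|\psi(y)|\le1/y$. For large $M$, we have $I_\psi\asymp\log M$ and $\nu\le y_1$. Consequently
\[
\E\psi(U)=\kappa\nu I_\psi+O(y_2^2),\qquad\E\psi(U)^2=O(\log M),\qquad\PP(U\le y_2)=\tfrac12\kappa y_2^2+O(y_2^3).
\]
Let $\bar\psi$ be the sample mean of $\psi(U)$. Let $\hat\kappa$ be $2/y_2^2$ times the fraction of samples with $U\le y_2$. By Chebyshev's inequality, with probability at least $1-p/2$,
\[
\bar\psi=\kappa\nu I_\psi+O\big(\sqrt{\log M/M}\big),\qquad\hat\kappa=\kappa+O(M^{-1/4}).
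\]
The estimate $\hat v=\tilde v-\bar\psi/(\hat\kappa I_\psi)$ thus has error $O((M\log M)^{-1/2})$. Taking $M$ to be a large constant times $1/(\delta^2\log(1/\delta))$ completes the proof. \qed

\end{document}
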